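\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\dC}{\mathbb{C}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mob}{Mob}
\newcommand{\newappendix}[3]{\section*{Appendix #1}
\begin{center}{\small #3}\end{center}
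\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{#2}\setcounter{equation}{0}\setcounter{lem}{0}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}

\title[Primes in random Fibonacci sequences]
{An almost sure prime number theorem for random Fibonacci sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is not known whether infinitely many Fibonacci numbers are prime. We settle a random
version of this question. Let $X_0=X_1=1$ and $X_{n+1}=X_n\pm X_{n-1}$, where the signs are
independent and the plus sign has probability $0<p\leq 1/2$. Up to signs, the case $p=1/2$
is Viswanath's sequence. We prove that, almost surely, the number of $k\leq n$ for which
$|X_k|$ is prime is asymptotic to $\frac{\pi^2}{6\gamma}\log n$, where $\gamma$ is the
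Lyapunov exponent. The same holds, with a local density in place of $\pi^2/6$, for the
entries of any finitely supported non-elementary random walk on $\GL_2(\dZ)$ whose entropy
exceeds $8\gamma/5$. This includes Euclidean addition chains with fair random steps. We also
show that the integers computed by these chains have the largest entropy rate that their
size allows.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

One of the best known open questions on Fibonacci numbers is whether infinitely many of
them are prime. Heuristics predict that the number of primes among the first $n$ terms is
proportional to $\log n$, see Grantham and Granville \cite{GG}, but no method is known to
detect them. We prove a law of this kind when the recurrence has random signs. We are
guided by two questions, one from probability and one from cryptography.

The first one concerns the random Fibonacci sequence defined by $X_0=X_1=1$ and, for all
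$n\geq 1$, by
\begin{equation}
\label{RFIB}
X_{n+1}=X_n+\xi_n X_{n-1}
\end{equation}
where the $\xi_n$ are independent, $\dP(\xi_n=1)=p$ and $\dP(\xi_n=-1)=1-p$. When $p=1/2$,
the process $(|X_n|)$ has the same law as for the recurrence $X_{n+1}=\pm X_n+X_{n-1}$ of
Viswanath \cite{VIS}. By the theory of Furstenberg \cite{FUR}, $n^{-1}\log|X_n|$ tends almost
surely to a Lyapunov exponent $\gamma>0$. Viswanath found $e^\gamma=1.13198824\ldots$ for
$p=1/2$, and Janvresse, Rittaud and de la Rue \cite{JRR} gave a formula for every $p$. Growth
rates of other models are studied in \cite{BG,ET,GZ}. These works describe the size of $X_n$.
We ask which integers the sequence visits and, in particular, whether a single trajectory
meets the primes infinitely often.

The second question comes from the recent paper of Bercu and Gamboa \cite{BG}, who relate
random Fibonacci sequences to the generation of secret keys by random Euclidean addition
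chains \cite{HLMTV}. Such a chain starts from $(X_0,X'_0)=(2,1)$ and takes either a big step or
a small step,
\begin{equation}
\label{EAC}
(X_{n+1},X'_{n+1})=(X_n+X'_n,\,X_n)
\qquad\text{or}\qquad
(X_{n+1},X'_{n+1})=(X_n+X'_n,\,X'_n).
\end{equation}
We always take the steps independent and equally likely. The key $X_n$ is then a random
value of Stern's diatomic sequence, and its logarithm is asymptotically normal \cite{BDS}.
Since many chains compute the same integer, this does not tell how hard the key is to
guess. As for primes, one needs to control the law of $X_n$ on individual integers.

In both examples, $X_n$ is a coefficient of a random product of integer matrices. Sieve
methods for matrix groups \cite{BGS,KOW} give almost prime values and upper bounds for prime
values, but they do not produce primes. The closest results to ours are those of Bourgain
and Kontorovich \cite{BK10,BK14}. Using the circle method, they showed that the entries of
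certain thin groups and semigroups cover almost all admissible integers, and include
infinitely many primes, provided that the dimension of the limit set is close to $1$. For
continued fraction semigroups, the dimension required was lowered to $5/6$ by Frolenkov and
Kan \cite{FK} and Huang \cite{HUA}, then to $4/5$ and to $0.7807\ldots$ by Kan
\cite{KAN3,KAN5}. These theorems concern the set of all products, whereas a trajectory
contains only one product of each length. Along trajectories, it is classical that
Lebesgue-almost every real number has infinitely many convergents with prime denominator.
This follows from the theorem of Duffin and Schaeffer \cite[Chapter 2]{HAR}, which relies on
Lebesgue measure. We know of no earlier result of this kind for \eqref{RFIB} or \eqref{EAC}.

Our main tool is a transference theorem. If the entropy of the matrix walk is large enough,
a bounded function with small sums over arithmetic progressions also has a small mean at
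$X_n$, even conditionally on the first $n/10$ steps. Its proof uses the bilinear estimates of
\cite{BK14,FK,KAN3}, and the threshold $4/5$ is Kan's. Those papers work with specially
constructed sets of nonnegative matrices. Here the estimates have to hold for the true law
of the walk, whose matrices may have signs and satisfy relations, and we derive them from
entropy alone. The conditional form of the theorem, together with a sieve bound for pairs of
nearby times, leads to the almost sure results.

Section 2 introduces the class of sequences that we can handle, Section 3 states the
results, and Section 4 lists what remains open. The proofs occupy Appendices A to D.

\section{Thick random sequences}

Let $\mu$ be a probability measure on $\GL_2(\dZ)$ with finite support $\Sigma$. We assume that
the group $\Gamma$ generated by $\Sigma$ is non-elementary, which means that it has no cyclic
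subgroup of finite index. Let $(g_n)$ be independent matrices with law $\mu$, and put
$Z_n=g_n\cdots g_1$ and $\cF_n=\sigma(g_1,\ldots,g_n)$. The Lyapunov exponent and the entropy of
the walk are
\[
\gamma=\lim_{n\to\infty}\frac1n\dE\big[\log\|Z_n\|\big]
\qquad\text{and}\qquad
h=\lim_{n\to\infty}\frac1n\sH(Z_n)=\inf_{n\geq1}\frac1n\sH(Z_n)
\]
where $\sH$ denotes Shannon entropy. We have $\gamma>0$ by \cite{FUR}. A vector of $\dZ^2$ is
primitive if its coordinates are coprime.

\begin{defi}
Let $u,v\in\dZ^2$ be primitive. The random sequence $X_n=\langle u,Z_nv\rangle$ is said to be
thick if
\begin{equation}
\label{THICK}
h>\frac85\,\gamma.
\end{equation}
\end{defi}

By Ledrappier's formula \cite{LED}, which we shall not need, \eqref{THICK} means that the
Furstenberg measure has dimension larger than $4/5$. The sequence \eqref{RFIB} corresponds to
\[
\Sigma=\left\{\mat1110,\mat1{-1}10\right\},\qquad u=\binom01,\qquad v=\binom11,
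\]
and the chain \eqref{EAC} to
\[
\Sigma=\left\{\mat1110,\mat1101\right\},\qquad u=\binom10,\qquad v=\binom21 .
\]

\begin{lem}
\label{L-EX}
The random Fibonacci sequence \eqref{RFIB} with $0<p\leq1/2$ and the Euclidean addition chain
\eqref{EAC} are thick.
\end{lem}

The density of prime terms depends on congruence conditions, and these involve only one
modulus. Let $\Sigma^k$ be the set of products of $k$ elements of $\Sigma$, and let $\Gamma_k$ be
the group generated by the matrices $g'g^{-1}$ with $g,g'\in\Sigma^k$.

\begin{lem}
\label{L-Q0}
If $(X_n)$ is thick, there are integers $k_0,q_0\geq1$ such that the group
\[
\Lambda=\big\{g\in\Gamma_{k_0}\cap\SL_2(\dZ):\ g\equiv I \bmod q_0\big\}
\]
is Zariski dense in $\SL_2$ and maps onto $\SL_2(\dZ/q\dZ)$ for every $q$ coprime to $q_0$.
\end{lem}

These lemmas are proved in Appendices D and C respectively. Fix such a $q_0$. The letter
$\varpi$ always denotes a prime, and $\phi$ is Euler's function. We define
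\begin{equation}
\label{SING}
\fS_n=\frac{q_0}{\phi(q_0)}\,\dP\big(\gcd(X_n,q_0)=1\big)\prod_{\varpi\nmid q_0}
\Big(1-\frac1{\varpi^2}\Big)^{-1},
\qquad
\fS=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\fS_k.
\end{equation}
The limit exists because $Z_nv \bmod q_0$ is an irreducible Markov chain on the finite orbit
$\cO=\Gamma v \bmod q_0$. Its stationary law is uniform. Hence $\fS$ is obtained by replacing the
probability in \eqref{SING} by the proportion of $y\in\cO$ such that $\langle u,y\rangle$ is
coprime to $q_0$. In particular, $\fS>0$ unless all possible values of the sequence share a
factor with $q_0$. If $\Gamma$ contains $\SL_2(\dZ)$, this proportion is
$\prod_{\varpi\mid q_0}\varpi/(\varpi+1)$ and $\fS=\pi^2/6$.

\section{Main results}

We begin with the prime number theorem for random Fibonacci sequences. Denote
\[
\Pi_n=\#\big\{1\leq k\leq n:\ |X_k|\text{ is prime}\big\}.
\]

\begin{thm}
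\label{T-FIB}
Assume that $(X_n)$ is the random Fibonacci sequence \eqref{RFIB} with $0<p\leq1/2$. Then,
almost surely, $(|X_n|)$ contains infinitely many distinct primes and, for every $\eps>0$,
\begin{equation}
\label{PNTFIB}
\Pi_n=\frac{\pi^2}{6\gamma}\log n+O\big((\log n)^{1/2+\eps}\big).
\end{equation}
Moreover, $X_n$ is even if $n\equiv2\bmod3$, while for the other values of $n$,
\[
\dP\big(|X_n|\text{ is prime}\big)=\frac{\pi^2}{4\gamma n}+O\big(n^{-4/3}\big).
\]
\end{thm}

\begin{proof} See Appendix D. \end{proof}

\begin{rem}
For Viswanath's sequence, $\pi^2/(6\gamma)=13.268\ldots$ The implied constants in almost sure
statements depend on the trajectory. Our constants are ineffective, because we use the
Siegel--Walfisz theorem.
\end{rem}

Theorem \ref{T-FIB} is a special case of the following result. Let $\Mob(m)$ be the value of
the M\"obius function at $|m|$, with $\Mob(0)=0$.

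\begin{thm}
\label{T-PNT}
Assume that $(X_n)$ is thick. Then
\begin{equation}
\label{ANNEALED}
\dP\big(|X_n|\text{ is prime}\big)=\frac{\fS_n}{\gamma n}+O\big(n^{-4/3}\big).
\end{equation}
Moreover, for every $\eps>0$, we have almost surely
\begin{equation}
\label{QUENCHED}
\Pi_n=\frac{\fS}{\gamma}\log n+O\big((\log n)^{1/2+\eps}\big),
\qquad
\sum_{k=1}^n\frac{\Mob(X_k)}{k}=O\big((\log n)^{1/2+\eps}\big).
\end{equation}
In particular, \eqref{PNTFIB} also holds almost surely for the chain \eqref{EAC}.
\end{thm}

\begin{proof} See Appendix C, and Appendix D for the last assertion. \end{proof}

We turn to the question on keys. Since $|X_n|$ is typically $e^{\gamma n+o(n)}$, one can find it
with high probability in $e^{\gamma n+o(n)}$ guesses. No list of guesses does exponentially
better.

\begin{thm}
\label{T-KEY}
Assume that $(X_n)$ is thick. For every $\eps>0$, there are $c,C>0$ such that for all $n$ and
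every set $\cA$ of at most $e^{(\gamma-\eps)n}$ integers, $\dP(X_n\in\cA)\leq Ce^{-cn}$. Moreover,
\[
\lim_{n\to\infty}\frac1n\sH(X_n)=\gamma .
\]
\end{thm}

\begin{proof} See Appendix B. \end{proof}

\begin{rem}
For the chain \eqref{EAC}, $\gamma=0.3962\ldots$ \cite{BDS}, so the key gains about $0.57$ bit
of entropy per step. The Bernoulli-Fibonacci sequences of \cite{BG}, which allow the singular
step $X_{k+1}=2X_k$, behave quite differently. After such a step, all terms are multiples of
$X_k$, so only finitely many are prime. Furthermore, by \cite[Appendix C]{BG}, $X_n$ is a product
of at most $n$ Fibonacci numbers, one for each run between two doublings. With probability
tending to one, all runs have length $O(\log n)$, which leaves $\exp(O(\log^2n))$ possible keys.
\end{rem}

All these results rest on the next one. For $F:\dZ\to\dC$, define
\[
\disc_n(F)=\sup_{N\geq e^{\gamma n/2}}\ \sup_P\ \frac1N\Big|\sum_{m\in P}F(m)\Big|
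\]
where $P$ runs over the arithmetic progressions of integers contained in $[-N,N]$.

\begin{thm}
\label{T-TRANS}
Assume that $(X_n)$ is thick. There are $c,C>0$ such that for all $n\geq1$, all
$0\leq k\leq n/10$ and every $F:\dZ\to\dC$ with $|F|\leq1$,
\begin{equation}
\label{TRANS}
\dE\Big[\big|\dE[F(X_n)\,|\,\cF_k]\big|\Big]\leq Cn\big(\disc_n(F)^c+e^{-cn}\big).
\end{equation}
\end{thm}

\begin{proof} See Appendix B, which uses the estimates of Appendix A. \end{proof}

\section{To go further}

Some lower bound on $h$ is necessary in Theorems \ref{T-KEY} and \ref{T-TRANS}. Indeed,
$\sH(X_n)\leq\sH(Z_n)$, so both fail when $h<\gamma$. We do not know what happens for
$\gamma\leq h\leq8\gamma/5$. We expect Theorem \ref{T-FIB} to hold for all $0<p<1$, but $h<\gamma$
when $p$ is close to $1$, so that range needs another method. Finally, the error term in
\eqref{PNTFIB} suggests a central limit theorem for $\Pi_n$. Its variance would involve the
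probability that $|X_k|$ and $|X_n|$ are both prime when $k$ is comparable to $n$, for which we
only have an upper bound.

\newappendix{A}{1}{ESTIMATES FOR THE RANDOM WALK}

In all the appendices, $c$ and $C$ are positive constants which may change from line to line.
Like the constants implied by $\ll$, they may depend on $\mu,u,v$ and on the parameters that
have been fixed. We write $|y|$ for the Euclidean norm, $y\wedge z$ for the determinant of two
vectors, and $e(t)=e^{2\pi it}$. The law of $Z_n$ is $\mu^{*n}$.

Every $B\in\GL_2(\dZ)$ satisfies $\|B^{-1}\|=\|B\|$. We choose unit vectors $b^-$ and $b^+$ with
$Bb^-=\|B\|b^+$. Then, for all $y\in\dR^2$,
\begin{equation}
\label{SVD}
By=\|B\|\langle b^-,y\rangle\,b^++z
\qquad\text{with}\qquad z\perp b^+,\quad |z|\leq\frac{|y|}{\|B\|}.
\end{equation}
The same holds for $B^T$, with $b^-$ and $b^+$ exchanged. The first lemma is standard.

\begin{lem}
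\label{L-LD}
Let $\xi$ be a unit vector, and let $L_n$ be one of $|Z_n\xi|$, $|Z_n^T\xi|$, $\|Z_n\|$, $|X_n|$.
Uniformly in $\xi$ and in $0\leq t\leq n$,
\begin{equation}
\label{LD}
\dP\big(|\log L_n-\gamma n|>t\big)\ll e^{-ct^2/n}.
\end{equation}
For $0<\eps<1$, the vectors $b^\pm$ associated with $Z_n$ satisfy, uniformly in $\xi$,
\begin{equation}
\label{ANGLE}
\dP\big(|\langle b^\pm,\xi\rangle|<e^{-\eps\gamma n}\big)\ll e^{-cn}.
\end{equation}
\end{lem}

\begin{proof}
The group $\Gamma$ is strongly irreducible and proximal. By Le Page's theorem
\cite[Chapter V]{BL}, for every Lipschitz function $f$ on the projective line,
$\dE[f(Z_n\xi)]$ converges to a constant, uniformly in $\xi$ and exponentially fast. For
$f(\xi)=\dE[\log(|g_1\xi|/|\xi|)]$, this constant is $\gamma$. Hence
$\chi(\xi)=\sum_{n\geq0}(\dE[f(Z_n\xi)]-\gamma)$ is bounded, and
$\log|Z_n\xi|-\gamma n+\chi(Z_n\xi)$ is a martingale with bounded increments. Azuma's inequality
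gives \eqref{LD} for $|Z_n\xi|$. Applying it to the transposed walk, and to the two basis
vectors, we get the cases of $|Z_n^T\xi|$ and $\|Z_n\|$. Then \eqref{ANGLE} follows from
$|Z_n\xi|\leq\|Z_n\||\langle b^-,\xi\rangle|+1$ and from its transposed version.

For $|X_n|$, we may assume that $t$ is large. Let $\ell=\lfloor c't\rfloor$ with $c'$ small,
$B=g_n\cdots g_{n-\ell+1}$ and $y=Z_{n-\ell}v$. By \eqref{SVD} and by \eqref{ANGLE} with
$\eps=1/4$, we have $|y|\leq|\langle u,By\rangle|\leq e^{C\ell}|y|$ outside an event of probability
$O(e^{-c\ell})$. It remains to apply \eqref{LD} to $|y|$.
\end{proof}

Because its entries are integers, a matrix is almost determined by a direction that it
contracts strongly.

\begin{lem}
\label{L-COUNT}
Let $\xi$ be a unit vector and $M,\tau>0$. There are at most $(2+8M\tau)^2$ matrices
$B\in\GL_2(\dZ)$ such that $\|B\|\leq M$ and $|B^{-1}\xi|\leq\tau$.
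\end{lem}

\begin{proof}
The rows of $B^{-1}$ are primitive vectors in a rectangle of area $4M\tau$ centered at the
origin. If this rectangle contains $m>2$ primitive vectors, order them by argument.
Consecutive ones form with the origin $m$ triangles with disjoint interiors, each of area at
least $1/2$. Thus $m\leq8M\tau$.
\end{proof}

We use this to obtain an exponential form of the Shannon--McMillan theorem.

\begin{lem}
\label{L-SMB}
For every $h'<h$, we have $\dP\big(\mu^{*n}(Z_n)>e^{-h'n}\big)\ll e^{-cn}$.
\end{lem}

\begin{proof}
Let $\eta=(h-h')/7$ and fix a large integer $b$. Assume first that $n=rb$. Write
$Z_n=B_r\cdots B_1$, where each $B_i$ is a product of $b$ consecutive steps, and put
$y_i=B_i\cdots B_1y_0$ with $y_0=(1,0)^T$. Let $\cE$ be the event
\[
\prod_{i=1}^r\mu^{*b}(B_i)\leq e^{-(h-\eta)n},\qquad
\prod_{i=1}^r\|B_i\|\leq e^{(\gamma+\eta)n},\qquad
|y_r|\geq e^{(\gamma-\eta)n}.
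\]
We have $\sH(Z_b)\geq bh$ and, for $b$ large, $\dE[\log\|Z_b\|]\leq b(\gamma+\eta/2)$. Hoeffding's
inequality and \eqref{LD} therefore give $\dP(\cE^c)\ll e^{-cn}$.

Let us count the sequences $(B_1,\ldots,B_r)$ in $\cE$ with a given product. The integers
\[
t_i=\big\lceil\log\|B_i\|\big\rceil,\qquad
d_i=\big\lceil\log\big(\|B_i\||y_{i-1}|/|y_i|\big)\big\rceil
\]
lie in $[0,Cb]$, and $\sum_id_i\leq2\eta n+r$ on $\cE$. Fix all of them. The product determines
$y_r$. Once $y_i$ is known, we have $\|B_i\|\leq e^{t_i}$ and
$|B_i^{-1}y_i|\leq e^{d_i-t_i+1}|y_i|$. Lemma \ref{L-COUNT} leaves at most $Ce^{2d_i}$ choices
for $B_i$, and each of them determines $y_{i-1}$. The number of sequences is thus at most
$(Cb^2)^re^{4\eta n}$, with $C$ independent of $b$. This is at most $e^{5\eta n}$ for $b$ large.
Consequently, for every matrix $g$,
\[
\dP(\cE,\,Z_n=g)\ll e^{-(h-6\eta)n}.
\]
This bound extends to all $n$: define $\cE$ from the first $b\lfloor n/b\rfloor$ steps and
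condition on the others. At most $e^{h'n}$ matrices satisfy $\mu^{*n}(g)>e^{-h'n}$, so their
total mass is $\ll e^{-\eta n}+\dP(\cE^c)$.
\end{proof}

\newappendix{B}{2}{PROOF OF THE TRANSFERENCE THEOREM}

It is enough to bound $|\dE[wF(X_n)]|$ for every $\cF_{\lfloor n/10\rfloor}$-measurable $w$ with
$|w|\leq1$. By \eqref{THICK}, we can fix $\delta$ and $\eps$ such that
\[
\frac45<\delta<1,\qquad 0<\eps\leq\frac{5\delta-4}{500},\qquad (2\delta+11\eps)\gamma<h.
\]
Let $\ell$ be an integer with $\ell_0\leq\ell\leq\eta n$, where the constant $\ell_0$ is large and
the constant $\eta$ is small. Put $D=e^{\gamma\ell}$ and $D_*=D^{1+\eps}$. In the notation
$D^{O(1)}$, the exponent is bounded in terms of $\mu,u,v$ only.

\subsection*{The good event}
Write $n=n_0+r\ell$ with $0\leq n_0<\ell$. We condition on the first $n_0$ steps, so that
$y_0=Z_{n_0}v$ is a fixed primitive vector of length $D^{O(1)}$. We group the other steps into
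independent blocks $B_1,\ldots,B_r$ with law $\mu^{*\ell}$. For $0\leq j\leq r$,
\[
X_n=\langle x_j,y_j\rangle\qquad\text{where}\qquad
y_j=B_j\cdots B_1y_0,\qquad x_j=B_{j+1}^T\cdots B_r^Tu.
\]
Let $b_i^\pm$ be the unit vectors associated with $B_i$, and put $b_0^+=y_0/|y_0|$ and
$b_{r+1}^-=u/|u|$. Consider the conditions
\begin{align}
&D^{1-\eps}\leq\|B_i\|\leq D_*,\qquad \mu^{*\ell}(B_i)\leq D^{-2\delta-11\eps}
&&(1\leq i\leq r),\label{G1}\\
&|\langle b_i^-,b_{i-1}^+\rangle|\geq D^{-\eps}&&(1\leq i\leq r+1).\label{G2}
\end{align}
Let $\cG$ be the event that they all hold, and $\cG_j$ the event that they hold for $i\leq j$.
By Lemmas \ref{L-LD} and \ref{L-SMB},
\begin{equation}
\label{BAD}
\dP(\cG^c)\ll ne^{-c\ell}.
\end{equation}
Each condition involves at most two adjacent blocks. Hence $\cG$ splits into two independent
events as soon as one block is fixed, wherever this block is. This is what allows us to use
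the same event at every frequency.

As in the avalanche principle \cite{GS}, these conditions prevent cancellation. On $\cG_j$, for
$1\leq i\leq j$, the lines spanned by $y_i$ and $b_i^+$ make an angle at most $D^{-1}$, and
\begin{equation}
\label{GROW}
D^{1-3\eps}\leq\frac{|y_i|}{|y_{i-1}|}\leq D_*.
\end{equation}
Indeed, the angle bound at rank $i-1$ and \eqref{G2} give
$|\langle b_i^-,y_{i-1}\rangle|\geq D^{-2\eps}|y_{i-1}|$. Then \eqref{SVD} gives \eqref{GROW} and
shows that the tangent of the new angle is at most $D^{-2+4\eps}$. Using also \eqref{G2} with
$i=r+1$, we obtain on $\cG$, for all $0\leq j\leq r$,
\begin{equation}
\label{LOWX}
|X_n|\geq D^{(1-3\eps)(r-j)-1}|y_j|.
\end{equation}

\begin{lem}
\label{L-NC}
Let $0\leq j\leq r$, let $z\in\dZ^2$ be primitive, $q\geq1$ and $\tau>0$. Then
\begin{gather}
\dP(\cG_j,\ y_j=\pm z)\leq D_*^{-2\delta j},\label{ATOM}\\
\dP\big(\cG_j,\ q\mid y_j\wedge z,\ |y_j\wedge z|\leq\tau|y_j||z|\big)
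\leq D^{O(1)}(\tau/q)^{\delta}+D_*^{-2\delta j}.\label{NC}
\end{gather}
\end{lem}

\begin{proof}
We first show that the direction of $y_j$ almost determines the last blocks. Let
$1\leq s\leq j$, and suppose that $\cG_j$ holds and that
\begin{equation}
\label{CLOSE}
|y_j\wedge z|\leq\tfrac14D_*^{-2s}|y_j||z|.
\end{equation}
Put $z_0=z/|z|$ and $z_i=B_{j-i+1}^{-1}z_{i-1}$ for $1\leq i\leq s$. One of the vectors
$\pm y_j/|y_j|$ is within $\frac12D_*^{-2s}$ of $z_0$. So one of $\pm y_{j-i}/|y_j|$ is within
$\frac12D_*^{i-2s}\leq\frac12D_*^{-i}$ of $z_i$. Since $|y_{j-i}|/|y_j|\geq D_*^{-i}$, the ratio of
$|z_i|$ to $|y_{j-i}|/|y_j|$ lies in $[1/2,3/2]$. By \eqref{GROW},
$|z_i|\leq3D^{-1+3\eps}|z_{i-1}|$. Given $z_{i-1}$, Lemma \ref{L-COUNT} then leaves at most
$D^{9\eps}$ choices for $B_{j-i+1}$, each of probability at most $D^{-2\delta-11\eps}$. Thus
$(B_j,\ldots,B_{j-s+1})$ belongs to a set $\cB$, depending only on $z$ and $s$, whose probability
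is at most $D^{-(2\delta+2\eps)s}\leq D_*^{-2\delta s}$. Taking $s=j$ proves \eqref{ATOM}.

Next, let $a_0$ and $s_0$ be the largest nonnegative integers such that
$|y_0|^2D_*^{2a_0}<q$ and $4\tau D_*^{2s_0}\leq1$, with the value $0$ when there is none. Then
$D_*^{-2(a_0+s_0)}\leq D^{O(1)}\tau/q$. Choose $0\leq a\leq a_0$ and $0\leq s\leq s_0$ with
$a+s=\min(j,a_0+s_0)$, and condition on $B_{a+1},\ldots,B_j$. Suppose that the event in
\eqref{NC} occurs. If $s\geq1$, then \eqref{CLOSE} holds and the last $s$ blocks belong to $\cB$.
If $a\geq1$, then $|y_a|<\sqrt q$ and $y_a$ is, modulo $q$, a multiple of the fixed vector
$(B_j\cdots B_{a+1})^{-1}z$. The determinant of two such vectors is divisible by $q$ and smaller
than $q$ in absolute value, so it vanishes. Being primitive, $y_a$ is determined up to sign,
and \eqref{ATOM} applies at rank $a$. The probability in \eqref{NC} is therefore at most
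$D_*^{-2\delta(a+s)}$.
\end{proof}

The conditions \eqref{G1} and \eqref{G2} are symmetric under transposition. So \eqref{ATOM}
also applies to the vectors obtained from $u$ by the blocks $B_r^T,B_{r-1}^T,\ldots$

\subsection*{The circle method}
Fix a smooth function $0\leq\psi\leq1$, supported in $\{1/2\leq|t|\leq2\}$, such that
$\sum_N\psi(t/N)=1$ for $t\neq0$, where $N$ runs over $2^{\dZ}$. We only need those $N$ for
which $\psi(X_n/N)$ does not vanish identically on $\cG$. By \eqref{LOWX}, they satisfy
\begin{equation}
\label{RANGEN}
e^{\gamma n/2}\leq N\leq D^{O(1)}D_*^r,
\end{equation}
so there are $O(n)$ of them. For such an $N$, put
\[
S(\theta)=\dE\big[w\ind_\cG\,\psi(X_n/N)\,e(\theta X_n)\big],\qquad
\widehat F(\theta)=\sum_{|m|\leq2N}F(m)e(-\theta m).
\]
Then $|S|\leq1$ and
\begin{equation}
\label{PARS}
\dE\big[w\ind_\cG\,\psi(X_n/N)F(X_n)\big]=\int_{\dR/\dZ}S(\theta)\widehat F(\theta)\,d\theta.
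\end{equation}
For $Q,K\in\{1,2,4,\ldots\}$, let $T=QK$ and
\[
W_{Q,K}=\Big\{\frac aq+\lambda\in\dR/\dZ:\ \gcd(a,q)=1,\ Q\leq q<2Q,\ K\leq1+N|\lambda|<2K\Big\}.
\]
This set has measure $\ll T^2/N$. By Dirichlet's theorem, the sets with $T\leq2\sqrt N$ cover
the circle. Let $R=D^{C_1}$, where the constant $C_1$ is so large that each factor $D^{O(1)}$
below is at most $R^\eps$.

\begin{lem}
\label{L-MINOR}
If $R<T\leq2\sqrt N$, then
\[
\int_{W_{Q,K}}|S(\theta)|^2\,d\theta\ll\frac1N\,T^{-(5\delta-4)/2}.
\]
\end{lem}

\begin{proof}
The first step reduces $S$ to a bilinear form. The other two follow the scheme of
\cite{BK14,FK,KAN3}. Put $\Theta=T^{20\eps}$, which is large, and
\[
U=\Theta^3T^2\quad\text{if }T\leq N^{2/5},\qquad\qquad
U=\Theta^2\sqrt{NT}\quad\text{if }T>N^{2/5}.
\]
In both cases,
\begin{equation}
\label{PROPU}
T\leq U\leq\Theta^3T^2\leq T^3,\qquad U\leq N^{0.85},\qquad (U/N)^2\leq\Theta^6/T.
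\end{equation}

\smallskip\noindent\emph{Step 1: separation of variables.}
Let $i$ be the largest integer with $|u|D_*^i\leq U$, and let $j=r-i$. We have $i\geq2$ because
$U>R$. By \eqref{RANGEN} and \eqref{PROPU}, $i\leq0.85r+O(1)$, so $i\ell\leq0.9n$ for $\eta$
small. Hence $w$ does not depend on the steps of the blocks $B_{j+1},\ldots,B_r$.

Write $\cG=\cG_{j+1}\cap\cG'$, where $\cG'$ consists of the conditions of rank at least $j+2$. We
condition on $B_{j+1}$, which may be assumed to satisfy \eqref{G1}. Then $(w,\cG_{j+1},y_j)$ and
$(\cG',x_j)$ are independent. Thus $S(\theta)$ is the average over $B_{j+1}$ of
\begin{equation}
\label{BILIN}
\sum_{x,y}\alpha(x)\beta(y)\,\psi\big(\langle x,y\rangle/N\big)\,e\big(\theta\langle x,y\rangle\big)
\end{equation}
where $\alpha(x)=\dP(\cG',x_j=x\,|\,B_{j+1})$ and
$\beta(y)=\dE[w\ind_{\cG_{j+1}}\ind_{y_j=y}\,|\,B_{j+1}]$. Both functions are supported on
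primitive vectors and have $\ell^1$ norm at most $1$. Moreover, $\alpha$ is supported in
$|x|\leq U$, and the transposed version of \eqref{ATOM}, applied to $x_{j+1}$, gives
\begin{equation}
\label{ALPHA}
\sum_x\alpha(x)^2\leq\max_x\alpha(x)\leq D_*^{-2\delta(i-1)}\leq\Theta U^{-2\delta}.
\end{equation}
A nonzero term of \eqref{BILIN} comes from an outcome in $\cG$ with $N/2\leq|X_n|\leq2N$. By
\eqref{LOWX}, it satisfies $U|y|\leq D^{O(1)}D^{4\eps i}N\leq D^{O(1)}U^{4\eps}N\leq\Theta N$. We
may therefore set $\beta(y)=0$ unless
\begin{equation}
\label{SIZEY}
\frac N{2U}\leq|y|\leq\frac{\Theta N}U.
\end{equation}
If $\beta$ is not identically zero, then $N/(2U)\leq|y_0|D_*^j$, and \eqref{PROPU} gives
$D_*^{-2j}\leq D^{O(1)}\Theta^6/T$. Given a primitive vector $y$ and an integer $q\geq Q$, let
$\cA(y,q)$ be the set of $y'\in\dZ^2$ such that
\[
q\mid y\wedge y'\qquad\text{and}\qquad|y\wedge y'|\leq\frac{8\Theta}K|y||y'|.
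\]
Since $|\beta(y')|\leq\dP(\cG_j,y_j=y')$, it follows from \eqref{NC} that
\begin{equation}
\label{BETA}
\sum_{y'\in\cA(y,q)}|\beta(y')|\leq\Theta^7T^{-\delta}.
\end{equation}

By Fourier inversion, \eqref{BILIN} equals $\int\widehat\psi(t)S_0(\theta+t/N)\,dt$, where
\[
S_0(\theta)=\sum_{x,y}\alpha(x)\beta(y)\,e\big(\theta\langle x,y\rangle\big).
\]
We have $|S_0|\leq1$ and $\int_{|t|>\Theta}|\widehat\psi|\ll T^{-2}$. So the range $|t|>\Theta$
contributes $\ll T^{-1}N^{-1/2}$ to the norm in $L^2(W_{Q,K})$. By Minkowski's inequality and the
choice of $\eps$, it suffices to prove that for $|t|\leq\Theta$ and $W=W_{Q,K}+t/N$,
\begin{equation}
\label{GOAL}
\int_W|S_0(\theta)|^2\,d\theta\ll\frac1N\,\Theta^{10}\,T^{4-5\delta}.
\end{equation}

\smallskip\noindent\emph{Step 2: spacing.}
Each $\theta\in W$ can be written as $a/q+\lambda$ with $\gcd(a,q)=1$, $Q\leq q<2Q$ and
$K-1-\Theta\leq N|\lambda|\leq3\Theta K$. Fix such a $\theta$ and two primitive vectors $y,y'$
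satisfying \eqref{SIZEY}. Put $d=y\wedge y'$ and
\[
J(\theta,y,y')=\big\{\theta'\in W:\ \dist(\theta y-\theta'y',\dZ^2)\leq1/U\big\}.
\]
We claim that this set has measure at most $8/N$ and that, if it is not empty,
\begin{equation}
\label{SPACING}
q\mid d\qquad\text{and}\qquad|\lambda d|\leq|y'|/U.
\end{equation}
Let $\theta'=a'/q'+\lambda'$ be one of its elements.

Assume first that $T\leq N^{2/5}$. Then $|\lambda y|$ and $|\lambda'y'|$ are at most
$3\Theta^2K/U\leq3/(\Theta Q^2)$. So $ay/q-a'y'/q'$ is within $7/(\Theta Q^2)<1/(qq')$ of $\dZ^2$,
and hence belongs to $\dZ^2$. As $y$ and $y'$ are primitive, $ay/q$ and $a'y'/q'$ have orders $q$
and $q'$ modulo $\dZ^2$. Thus $q'=q$ and $ay\equiv a'y'\bmod q$. This determines $a'$ modulo $q$
and implies $q\mid d$. We are left with $|\lambda y-\lambda'y'|\leq1/U$, which confines
$\lambda'$ to an interval of length $2/(U|y'|)\leq4/N$. Taking the determinant with $y'$ gives
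the second part of \eqref{SPACING}.

Assume now that $T>N^{2/5}$. Write $\theta y-\theta'y'=m+\zeta$ with $m\in\dZ^2$ and
$|\zeta|\leq1/U$. Taking the determinant with $y'$, we get
\[
\frac{ad}q-m\wedge y'=\zeta\wedge y'-\lambda d.
\]
Here $|\zeta\wedge y'|\leq|y'|/U\leq1/(\Theta^3T)$. Also $|d|\leq N/(\Theta^2T)$, so that
$|\lambda d|\leq3/(\Theta Q)$. The right-hand side is thus smaller than $1/q$ in absolute value,
and both sides vanish. This proves \eqref{SPACING}. If $\omega$ is the difference of two
elements of $J(\theta,y,y')$, then $|\omega y'-m'|\leq2/U$ for some $m'\in\dZ^2$. It follows that
$|m'\wedge y'|\leq2|y'|/U<1$, so $m'\in\dZ y'$ and $\dist(\omega,\dZ)\leq2/(U|y'|)\leq4/N$. The
claim is proved.

Finally, \eqref{SPACING} implies $y'\in\cA(y,q)$. This is clear if $K\leq8\Theta$. Otherwise
$N|\lambda|\geq K/2$, and \eqref{SIZEY} gives $|d|\leq4|y||y'|/K$.

\smallskip\noindent\emph{Step 3: duality.}
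Fix a Schwartz function $\Phi\geq0$ on $\dR^2$, at least $1$ on the unit disc, whose Fourier
transform is supported in the unit disc. By Poisson summation, for $\omega\in\dR^2$, the sum
$\sum_x\Phi(x/U)e(\langle x,\omega\rangle)$ is $O(U^2)$ and vanishes unless
$\dist(\omega,\dZ^2)\leq1/U$. Let $f\in L^2(W)$ have norm $1$. We apply the Cauchy--Schwarz
inequality in $x$, expand the square, and use
$2|f(\theta)f(\theta')|\leq|f(\theta)|^2+|f(\theta')|^2$. This gives
\begin{align*}
\Big|\int_WfS_0\Big|^2
&\leq\sum_x\alpha(x)^2\,\sum_x\Phi(x/U)
\Big|\int_Wf(\theta)\sum_y\beta(y)e\big(\theta\langle x,y\rangle\big)\,d\theta\Big|^2\\
&\ll U^2\sum_x\alpha(x)^2\ \sup_{\theta,y}\ \sum_{y'}|\beta(y')|\,
\mathrm{Leb}\big(J(\theta,y,y')\big),
\end{align*}
where $\theta$ runs over $W$ and $y$ over the support of $\beta$. By \eqref{ALPHA}, \eqref{BETA}
and Step 2, this is $\ll\Theta^8U^{2-2\delta}T^{-\delta}/N$. Since
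$U^{2-2\delta}\leq\Theta^2T^{4-4\delta}$, we obtain \eqref{GOAL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-TRANS}]
We have $\int|\widehat F|^2\leq5N$. By Lemma \ref{L-MINOR} and the Cauchy--Schwarz inequality,
the sets $W_{Q,K}$ with $T>R$ contribute $\ll R^{-c}$ in total to \eqref{PARS}. For
$\theta\in W_{Q,K}$ with $T\leq R$, we split $\widehat F(\theta)$ into residue classes modulo $q$
and sum by parts, which gives $|\widehat F(\theta)|\ll TN\disc_n(F)$. These sets therefore
contribute $\ll R^4\disc_n(F)$. Summing over $N$ and using \eqref{BAD}, we find a constant $C_2$
such that, for all $\ell_0\leq\ell\leq\eta n$,
\[
|\dE[wF(X_n)]|\ll n\big(e^{-c\ell}+e^{C_2\ell}\disc_n(F)\big).
\]
We take for $\ell$ the integer part of $\min(\eta n,\,-\log\disc_n(F)/(2C_2))$. If
$\ell\geq\ell_0$, this proves \eqref{TRANS}. If not, \eqref{TRANS} is trivial for $C$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-KEY}]
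Let $F$ be the indicator function of the set of $m\in\cA$ with $|m|\geq e^{(\gamma-\eps/2)n}$.
Then $\disc_n(F)\leq e^{-\eps n/2}$, and the first assertion follows from \eqref{TRANS} and
\eqref{LD}. We apply it to the set of $m$ such that $\dP(X_n=m)\geq e^{-(\gamma-\eps)n}$, and we
get $\liminf\sH(X_n)/n\geq\gamma-\eps$. Conversely, we always have $|X_n|\leq e^{Cn}$, and
$|X_n|\leq e^{(\gamma+\eps)n}$ with probability tending to one. Hence
$\limsup\sH(X_n)/n\leq\gamma+\eps$.
\end{proof}

\newappendix{C}{3}{PROOF OF THE ALMOST SURE PRIME NUMBER THEOREM}

\begin{proof}[Proof of Lemma \ref{L-Q0}]
We have $\Gamma_k\subset\Gamma_{k+1}$ and $g\Gamma_kg^{-1}\subset\Gamma_{k+1}$ for $g\in\Sigma$. The
identity component of the Zariski closure of $\Gamma_k$ is therefore a fixed connected subgroup
$G$ of $\SL_2$ for all $k\geq k_0$, and $\Gamma$ normalizes $G$. Since $\Gamma$ is non-elementary,
its Zariski closure contains $\SL_2$, so $G$ is trivial or equal to $\SL_2$. In the first case,
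each $\Gamma_k$ is a finite subgroup of $\GL_2(\dZ)$ and has at most $12$ elements. As $\Sigma^k$
lies in a coset of $\Gamma_k$, this contradicts $h>0$. Hence $\Gamma_{k_0}\cap\SL_2(\dZ)$ is
Zariski dense. By strong approximation \cite{MVW,WEI}, its closure in $\SL_2(\widehat\dZ)$ is
open, so it contains all the matrices congruent to $I$ modulo some $q_0$. The lemma follows,
since $\Lambda$ has finite index in $\Gamma_{k_0}$.
\end{proof}

Let $V_q$ be the set of reductions modulo $q$ of primitive vectors. The units of $\dZ/q\dZ$ act
freely on $V_q$ by multiplication, and we call their orbits lines. If $q$ is squarefree, there
are $\prod_{\varpi\mid q}(\varpi+1)$ lines. The condition $q\mid\langle u,y\rangle$ defines exactly
one of them.

\begin{lem}
\label{L-MIX}
Let $q$ be coprime to $q_0$, let $A_0\subset V_{q_0}$, and let $A\subset V_q$ be a union of $m$
lines. Uniformly in these data and in the primitive vector $y$,
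\[
\dP\big(Z_ny\bmod q_0\in A_0,\ Z_ny\bmod q\in A\big)
=\frac{|A|}{|V_q|}\,\dP\big(Z_ny\bmod q_0\in A_0\big)+O\big(\sqrt m\,e^{-cn}\big).
\]
\end{lem}

\begin{proof}
Let $\cH$ be the space of functions on $V_{q_0}\times V_q$ with mean zero in the second variable,
endowed with the $\ell^2$ norm. It is invariant under $\GL_2(\dZ)$, hence under the contraction
$\cP f=\dE[f\circ g_1]$. The action of $\Lambda$ on $\cH$ factors through $\SL_2(\dZ/q\dZ)$ and has
no nonzero invariant vector.

Bourgain and Varj\'u \cite{BV} proved that the Cayley graphs of the reductions modulo $q$ of a
finitely generated Zariski dense subgroup of $\SL_2(\dZ)$, with respect to fixed generators, form
an expander family. Hence every $f\in\cH$ is moved by at least $c\|f\|$ by one of finitely many
fixed generators of $\Lambda$, with $c$ independent of $q$. These are fixed words in the
generators of $\Gamma_{k_0}$. So $\|f\circ g-f\circ g'\|\geq c\|f\|$ for some
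$g,g'\in\Sigma^{k_0}$. Since
\[
\|f\|^2-\|\cP^{k_0}f\|^2=\frac12\sum_{g,g'}\mu^{*k_0}(g)\mu^{*k_0}(g')\|f\circ g-f\circ g'\|^2,
\]
we deduce that $\|\cP^nf\|\ll e^{-cn}\|f\|$ on $\cH$. Take
$f=\ind_{A_0}\otimes(\ind_A-|A|/|V_q|)$, for which $\|f\|^2\ll m\phi(q)$. The function $\cP^nf$ is
constant on lines in the second variable, so $\phi(q)|\cP^nf(y)|^2\leq\|\cP^nf\|^2$. This is the
required bound.
\end{proof}

The finite Markov chain $Z_nv\bmod q_0$ may be periodic, but its cyclic class at a given time
is deterministic. Consequently, for $k\leq n$,
\begin{equation}
\label{FINITE}
\dP\big(\gcd(X_n,q_0)=1\,|\,\cF_k\big)=\dP\big(\gcd(X_n,q_0)=1\big)+O\big(e^{-c(n-k)}\big),
\end{equation}
and $\fS_n$ differs by $O(e^{-cn})$ from a periodic sequence with mean $\fS$.

We use the fundamental lemma of the sieve \cite[Fundamental Lemma 6.3]{IK} in the following
form. Let $Y$ be a random integer, $\cE$ an event, and $M$ a product of distinct primes smaller
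than $z$. Assume that $\dP(\cE,\,d\mid Y)=\varrho(d)\dP(\cE)+r_d$ for all $d\mid M$, where
$\varrho$ is multiplicative and $0\leq\varrho(\varpi)\leq2/(\varpi+1)$. Then, for $s\geq1$,
\begin{equation}
\label{SIEVE}
\dP\big(\cE,\ \gcd(Y,M)=1\big)=\big(1+O(e^{-s})\big)\dP(\cE)\prod_{\varpi\mid M}\big(1-\varrho(\varpi)\big)
+O\Big(\sum_{d\mid M,\ d\leq z^s}|r_d|\Big).
\end{equation}
Let $\vartheta(m)=\log|m|$ if $|m|$ is prime, and $\vartheta(m)=0$ otherwise.

\begin{lem}
\label{L-COND}
For every $b>0$, uniformly in $0\leq k\leq n/10$,
\[
\dE\Big[\big|\dE[\vartheta(X_n)\,|\,\cF_k]-\fS_n\big|\Big]\ll n^{-b},\qquad
\dE\Big[\big|\dE[\Mob(X_n)\,|\,\cF_k]\big|\Big]\ll n^{-b}.
\]
\end{lem}

\begin{proof}
We may assume that $n$ is large. We compare $\vartheta$ with the Cram\'er--Granville model
\cite{GRA},
\[
\vartheta^\sharp(m)=\frac M{\phi(M)}\ind_{\gcd(m,M)=1}
\qquad\text{where}\qquad M=\prod_{\varpi<z}\varpi,\quad z=e^{\sqrt n}.
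\]
By Mertens' theorem, $M/\phi(M)\ll\sqrt n$. Fix $C_3>\gamma$ such that $|X_n|\leq e^{C_3n}$
always holds, and let $F=(\vartheta-\vartheta^\sharp)\ind_{[-e^{C_3n},e^{C_3n}]}$. Then $|F|\ll n$.
We claim that $\disc_n(F)\ll n^{1-b'}$ for every $b'>0$.

Let $e^{\gamma n/2}\leq N\leq e^{C_3n}$, and let $P\subset[-N,N]$ be a progression of difference
$q$, contained in the class $a\bmod q$. If $q>n^{b'}$, the trivial bound is enough. If
$q\leq n^{b'}$, the sums of $\vartheta$ and of $\vartheta^\sharp$ over $P$ are both equal to
\[
\frac q{\phi(q)}\,|P|\,\ind_{\gcd(a,q)=1}+O\big(Nn^{-b'}\big).
\]
For $\vartheta$, this is the Siegel--Walfisz theorem \cite[Corollary 5.29]{IK}. For
$\vartheta^\sharp$, it is obvious if $\gcd(a,q)>1$. Otherwise it follows from \eqref{SIEVE},
applied to a uniform element of $P$ and to the primes $\varpi<z$ not dividing $q$, with
$\varrho(\varpi)=1/\varpi$ and $z^s=e^{\gamma n/4}$. This proves the claim.

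Theorem \ref{T-TRANS}, applied to $F/(Cn)$ with $b'$ large, now allows us to replace $\vartheta$
by $\vartheta^\sharp$. Conditionally on $\cF_k$, we apply \eqref{SIEVE} to $Y=X_n$, to the event
$\{\gcd(X_n,q_0)=1\}$, and to the primes $\varpi<z$ not dividing $q_0$. By Lemma \ref{L-MIX} with
$y=Z_kv$, we have $\varrho(\varpi)=1/(\varpi+1)$ and $r_d\ll e^{-cn}$. Take $s=c'\sqrt n$ with $c'$
small. Using \eqref{FINITE} and
\[
\frac\varpi{\varpi-1}\Big(1-\frac1{\varpi+1}\Big)=\Big(1-\frac1{\varpi^2}\Big)^{-1},
\]
we obtain $\dE[\vartheta^\sharp(X_n)\,|\,\cF_k]=\fS_n+O(e^{-c\sqrt n})$, which gives the first
estimate. The Siegel--Walfisz theorem for the M\"obius function shows that
$\disc_n(\Mob)\ll n^{-b'}$ for every $b'$, and the second estimate follows from Theorem
\ref{T-TRANS}.
\end{proof}

Let $I_n$ be the indicator of the event that $|X_n|$ is prime, and let
$Y_n=\vartheta(X_n)/(\gamma n)$. Then $0\leq Y_n\leq CI_n$, and \eqref{LD} with $t=n^{2/3}$ gives
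\[
\dE\big[|Y_n-I_n|\big]\ll n^{-1/3}\dE[I_n]+e^{-cn^{1/3}}.
\]
By Lemma \ref{L-COND}, $\dE[Y_n]=\fS_n/(\gamma n)+O(n^{-2})$. It follows that $\dE[I_n]\ll1/n$,
and then that
\begin{equation}
\label{YI}
\dE\big[|Y_n-I_n|\big]\ll n^{-4/3}.
\end{equation}
This proves \eqref{ANNEALED}. Lemma \ref{L-COND} also decorrelates distant times. For nearby
times, an upper bound of the right order is enough.

\begin{lem}
\label{L-PAIR}
For $n/10<k\leq n$, we have $\dE[I_kI_n]\ll n^{-2}+n^{-1}e^{-c(n-k)}$.
\end{lem}

\begin{proof}
We may assume that $n$ is large and that $j=n-k\geq1$. Let $B=g_n\cdots g_{k+1}$, $u'=B^Tu$ and
$\Delta=u\wedge u'$. These are independent of $\cF_k$, and $X_n=\langle u',Z_kv\rangle$. Moreover,
$\Delta=\langle u,Bu^\perp\rangle$, where the primitive vector $u^\perp$ is obtained by rotating
$u$ by a right angle. By Lemma \ref{L-MIX}, for every squarefree $d$ coprime to $q_0$,
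\begin{equation}
\label{DIVD}
\dP(d\mid\Delta)\ll\frac1d+e^{-cj}.
\end{equation}
Letting $d$ tend to infinity, we get $\dP(\Delta=0)\ll e^{-cj}$. By independence, this event
contributes $\ll e^{-cj}\dE[I_k]\ll n^{-1}e^{-cj}$.

Now fix $B$ with $\Delta\neq0$. We apply \eqref{SIEVE} with $s=1$ to
$Y=X_kX_n=\langle u,Z_kv\rangle\langle u',Z_kv\rangle$ and to the primes $\varpi<z=e^{c'n}$ not
dividing $q_0$. Here $\varrho(\varpi)=1/(\varpi+1)$ if $\varpi\mid\Delta$, and
$\varrho(\varpi)=2/(\varpi+1)$ otherwise. Lemma \ref{L-MIX} gives $r_d\ll de^{-cn}$. For
$c'<\gamma/2$ small enough, the probability that $Y$ has none of these prime factors is
\[
\ll\frac1{n^2}\prod_{\varpi\mid\Delta,\ \varpi\nmid q_0}\Big(1+\frac1\varpi\Big).
\]
Since $|\Delta|\leq e^{Cj}$, we see from \eqref{DIVD} that the integral of this product over
$\{\Delta\neq0\}$ is $\ll\sum_{d\leq e^{Cj}}d^{-1}(d^{-1}+e^{-cj})\ll1$. Finally, if $I_kI_n=1$,
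then either $Y$ has no prime factor smaller than $z$, or $\min(|X_k|,|X_n|)<z$. Decreasing $c'$
so that $c'<\gamma/20$, the latter event has probability $\ll e^{-cn}$ by \eqref{LD}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-PNT}]
It remains to prove \eqref{QUENCHED}. Put $f_n=\fS_n/(\gamma n)$. Since the $Y_k$ are uniformly
bounded, Lemma \ref{L-COND} gives $|\dE[(Y_k-f_k)(Y_n-f_n)]|\ll n^{-3}$ for $k\leq n/10$. For
$n/10<k\leq n$, Lemma \ref{L-PAIR} gives
\[
\dE[(Y_k-f_k)(Y_n-f_n)]\leq\dE[Y_kY_n]+f_kf_n\leq C\big(n^{-2}+n^{-1}e^{-c(n-k)}\big).
\]
Hence, for all $0\leq n_1<n_2$,
\begin{equation}
\label{VAR}
\dE\Big[\Big(\sum_{n_1<n\leq n_2}(Y_n-f_n)\Big)^2\Big]\ll\sum_{n_1<n\leq n_2}\frac1n.
\end{equation}
By the G\'al--Koksma lemma \cite[Lemma 1.5]{HAR}, if nonnegative random variables $Y_n$ and
numbers $0\leq f_n\leq C/n$ satisfy \eqref{VAR}, then almost surely
\[
\sum_{k=1}^nY_k=\sum_{k=1}^nf_k+O\big((\log n)^{1/2}(\log\log n)^{2}\big).
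\]
Here $\sum_{k\leq n}f_k=(\fS/\gamma)\log n+O(1)$, and $\sum_k|Y_k-I_k|$ is almost surely finite
by \eqref{YI}. This proves the first part of \eqref{QUENCHED}.

For the second part, we take instead $Y_n=(1+\Mob(X_n))/n$ and $f_n=1/n$. Then \eqref{VAR}
follows from Lemma \ref{L-COND} for $k\leq n/10$, and from the trivial bound $1/(kn)$ for
$k>n/10$.
\end{proof}

\newappendix{D}{4}{PROOFS FOR FIBONACCI SEQUENCES AND ADDITION CHAINS}

\begin{proof}[Proof of Lemma \ref{L-EX}]
We start with \eqref{RFIB}. Let $A_+$ and $A_-$ be the matrices corresponding to $\xi_n=1$ and
$\xi_n=-1$. The group $\Gamma_3$ contains $A_-A_+^{-1}$ and its conjugates by $A_-$ and $A_-^2$,
which are
\[
\mat{-1}201,\qquad\mat{-1}0{-2}1,\qquad\mat100{-1}.
\]
Multiplying the third matrix by each of the other two and squaring, we find that $\Gamma_3$
contains
\begin{equation}
\label{UNIP}
\mat1401\qquad\text{and}\qquad\mat1041.
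\end{equation}
These generate a free group, so $\Gamma$ is non-elementary.

The function $\alpha\mapsto(2\alpha-1)/(3\alpha-1-\alpha^2)$ increases from $0$ to $16/31$ on
$[1/2,5/8]$. Let $\alpha\in(1/2,5/8)$ be the point where it equals $p$, and put
\[
\omega=1-\alpha+\alpha^2,\qquad s=\frac{2\alpha-1}\omega,\qquad
f_1(x)=1+\frac1x,\qquad f_2(x)=\frac1{1+x}.
\]
Janvresse, Rittaud and de la Rue \cite[Theorem 1.1 and Section 3.4]{JRR} proved that
$\gamma=\int\log x\,d\nu(x)$, the integral being absolutely convergent. Here $\nu$ is their
Stern--Brocot measure $\nu_\alpha$ on $(0,\infty)$, whose definition amounts to
\begin{equation}
\label{SELF}
\nu=\alpha\,(f_1)_*\nu+(1-\alpha)\,(f_2)_*\nu.
\end{equation}
Let $\sH_2(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ and
$\rho=\frac12+\sqrt{1+(\alpha-\frac12)^2}$. We shall prove that
\begin{equation}
\label{TWOB}
h\geq s\,\sH_2(\alpha)\qquad\text{and}\qquad\gamma\leq s\log\rho.
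\end{equation}
This implies \eqref{THICK}, because $\sH_2(\alpha)\geq\sH_2(5/8)>0.661$,
$\log\rho<\log1.508<0.411$, and $0.661/0.411>8/5$.

For the first inequality, we use the classical comparison of $h$ with the entropy of a
stationary measure \cite{KV}. Let $x$ have law $\nu$, and let $\sigma$ be a sign equal to $-1$
with probability $(1-\alpha)^2/\omega$ and to $1$ with probability $\alpha/\omega$. We take $x$,
$\sigma$ and $(\xi_n)$ independent. Define the ratios $R_0=\sigma x$ and
$R_n=1+\xi_n/R_{n-1}$. By the choice of $\alpha$, the sign $\zeta=\xi_1\sigma$ equals $1$ with
probability $\alpha^2/\omega$ and $-1$ with probability $(1-\alpha)/\omega$. We have
$R_1=1+\zeta/x$, and
\[
1-\frac1{f_1(y)}=f_2(y),\qquad1-\frac1{f_2(y)}=-y.
\]
Let $\check\nu$ be the law of $-x$. By \eqref{SELF}, the law of $R_1$ is
\[
\frac{\alpha^2}\omega(f_1)_*\nu+\frac{\alpha(1-\alpha)}\omega(f_2)_*\nu
+\frac{(1-\alpha)^2}\omega\check\nu
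=\frac\alpha\omega\,\nu+\frac{(1-\alpha)^2}\omega\check\nu,
\]
so $(R_n)$ is stationary. Since $R_n$ is a function of $Z_n$ and $R_0$, its mutual information
with $(\xi_1,\ldots,\xi_n)$ is at most $\sH(Z_n)$. Moreover, $R_k$ is a function of
$R_n,\xi_{k+1},\ldots,\xi_n$, and $\zeta$ is the sign of $R_1-1$. The chain rule gives
\[
\sH(\xi_1,\ldots,\xi_n\,|\,R_n)\leq\sum_{k=1}^n\sH(\xi_k\,|\,R_k)\leq n\sH(\xi_1\,|\,\zeta).
\]
Consequently,
\[
h\geq\sH(\xi_1)-\sH(\xi_1\,|\,\zeta)=\sH(\zeta)-\sH(\sigma)
=\sH_2\Big(\frac{\alpha^2}\omega\Big)-\sH_2\Big(\frac\alpha\omega\Big)=s\,\sH_2(\alpha).
\]

For the second inequality, let $\gamma'=\int\log(1+x)\,d\nu(x)$. Integrating $\log x$ against
\eqref{SELF} gives $(1+\alpha)\gamma=(2\alpha-1)\gamma'$, whence
$\alpha\gamma+(1-\alpha)\gamma'=\gamma/s$. Since $(\rho-\alpha)(\rho-1+\alpha)=1$, the positive
function $L(x)=x+\rho-\alpha$ satisfies
\[
\alpha\,xL(f_1(x))+(1-\alpha)(1+x)L(f_2(x))=\rho L(x).
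\]
We take logarithms, use concavity, and integrate against $\nu$. The terms in $\log L$ cancel
by \eqref{SELF}, and we are left with $\alpha\gamma+(1-\alpha)\gamma'\leq\log\rho$. This
completes the proof of \eqref{TWOB}.

We turn to the chain \eqref{EAC}. Its two matrices generate $\GL_2(\dZ)$. Since $X_n>X'_n>0$,
the state at time $n$ is found by sorting $X'_{n+1}$ and $X_{n+1}-X'_{n+1}$. So $Z_n$ determines
all the steps, and $h=\log2$. The matrices are nonnegative and $\dE[g_1]$ has spectral radius
$3/2$, so Jensen's inequality gives $\gamma\leq\log(3/2)$. Then \eqref{THICK} follows from
$2^5>(3/2)^8$. As $\Gamma=\GL_2(\dZ)$, we also have $\fS=\pi^2/6$, which gives the last assertion
of Theorem \ref{T-PNT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-FIB}]
The matrices \eqref{UNIP} are congruent to $I$ modulo $2$, and they generate $\SL_2(\dZ/q\dZ)$ for
every odd $q$. We may therefore take $k_0=3$ and $q_0=2$. Modulo $2$, the sequence \eqref{RFIB}
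is $1,1,0,1,1,0,\ldots$ Since $\prod_{\varpi>2}(1-\varpi^{-2})^{-1}=\pi^2/8$, we have $\fS_n=0$
if $n\equiv2\bmod3$ and $\fS_n=\pi^2/4$ otherwise. Hence $\fS=\pi^2/6$, and both asymptotic
formulas follow from Lemma \ref{L-EX} and Theorem \ref{T-PNT}. Finally, $|X_n|$ tends to infinity
almost surely, by \eqref{LD} and the Borel--Cantelli lemma. So infinitely many of the primes
visited are distinct.
\end{proof}

\end{document}
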